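# Sequential Attention without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Attention selects features by training a softmax mask and repeatedly unmasking the feature with the largest logit. Its known guarantees treat each round as a fresh optimization problem, but it is run in one pass, and its parameters can carry information between rounds. We ask what this information does to the selection. For linear models in high dimension, we show that gradient flow implements one of four greedy rules, depending on which parameters are reset. Only one of them is Orthogonal Matching Pursuit (OMP).

The rule with no resets succeeds on every convex Lipschitz loss, although OMP, Sequential LASSO and exact greedy forward selection can all stall on such losses. After $k$ rounds, its excess loss over any model of unit $\ell_1$ norm is at most $\pi/H_k$, where $H_k$ is the harmonic number. No deterministic rule based on the gradients of the refitted models achieves $\pi/(H_k+4)$. Sampling the next feature from the softmax is exponentially better. It achieves $O(\log k\sqrt{(\log d)/k})$ with $d$ candidate features, which is nearly optimal in both $k$ and $d$.

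## 1 Introduction

Feature selection asks for $k$ out of $d$ features on which a model can be trained to small loss. Greedy algorithms build this set one feature at a time. Forward selection adds the feature with the largest marginal gain, and OMP (Pati et al., 1993) adds the one with the largest gradient at the current model.

Yasuda et al. (2023) proposed *Sequential Attention*, which scores the unselected features by training a softmax mask over them. They proved that a regularized version without the softmax, solved exactly in every round, is equivalent to OMP for least squares. Their experiments use a cheaper algorithm, which cuts one training run into $k$ phases and unmasks one feature after each phase. They report, in their Appendix B.2.4, that resetting the logits between phases matters, while resetting the model weights matters little.

The equivalence with OMP cannot explain this observation, since OMP remembers only the selected set. We therefore ask: *what does one-pass Sequential Attention compute with the state that it keeps, and can this state make it stronger than the greedy algorithms it imitates?*

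**One-pass Sequential Attention.** Let $X\in\mathbb R^{n\times d}$ have columns $x_i$ of norm at most 1, and let $\ell:\mathbb R^n\to[0,\infty)$ be convex and 1-Lipschitz. Write $f(\beta)=\ell(X\beta)$, and let $F(S)$ be the infimum of $f$ over vectors supported on $S$. Given logits $w$, the mask $\alpha(w,S)$ equals 1 on $S$ and $e^{w_i}/\sum_{j\notin S}e^{w_j}$ at $i\notin S$.

> **Algorithm 1** One-pass Sequential Attention with phase length $h$.
>
> 1. Initialize $S\gets\varnothing$, $\theta\gets0$ and $w\gets0$.
> 2. For $t=1,\dots,k$:
>    - Run gradient flow in $(\theta,w)$ on $f(\alpha(w,S)\circ\theta)$ for time $h$.
>    - Add to $S$ a feature $i_t\notin S$ with the largest logit.
>    - Optionally reset the logits to 0. Optionally reset the weights outside $S$ to 0.
> 3. Return $S$.

**Theoretical guarantees.** Let $S_t=\{i_1,\dots,i_t\}$. Let $c^t$ be the negative gradient of $f$ at the model refitted on $S_{t-1}$ (Section 2 defines it for nonsmooth losses), and let $C^t=c^1+\dots+c^t$.

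**Theorem 1.1** (informal version of Theorem 3.2). *If the phases are long and $d$ is large compared with the total training time, then Algorithm 1 selects the unselected feature with the largest score $\sigma_i^t$ in Table 1.*

| | weights reset | weights kept |
|---|---|---|
| **logits reset** | $(c_i^t)^2$ | $(C_i^t)^2-(C_i^{t-1})^2$ |
| **logits kept** | $\sum_{s\le t}(c_i^s)^2$ | $(C_i^t)^2$ |

*Table 1: The score $\sigma_i^t$ under each reset policy.*

The upper left rule is OMP. We call the lower right rule *cumulative OMP*. Our main result is that it needs no smoothness or conditioning assumption. It is also optimal among deterministic *gradient-based* rules, which learn about the unselected features only through $c^1,c^2,\dots$.

**Theorem 1.2.** *For every $\beta\in\mathbb R^d$, cumulative OMP satisfies*
$$F(S_k)\le f(\beta)+\frac{\pi}{H_k}\|\beta\|_1 .$$
*No deterministic gradient-based rule has this guarantee with $\pi/(H_k+4)$ in place of $\pi/H_k$.*

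For these rules, $\Theta(e^{\pi/\varepsilon})$ features are thus necessary and sufficient for error $\varepsilon\|\beta\|_1$. Using the softmax as a distribution reduces this number to $\tilde O(\varepsilon^{-2}\log d)$.

**Theorem 1.3.** *Suppose that nothing is reset and $i_t$ is drawn from the softmax of the scores, at a temperature depending only on $k$. With probability at least $1-1/k$, for every $\beta$,*
$$F(S_k)\le f(\beta)+O\Big(\log k\sqrt{\tfrac{\log d}{k}}\Big)\|\beta\|_1 .$$
*For $25k^2\le d\le2^k$, every randomized gradient-based rule has expected error $\Omega\big(\sqrt{(\log d)/k}\,/\log\log d\big)\|\beta\|_1$ on some instance.*

We prove both upper bounds, with explicit error terms, for the softmax gradient flow itself.

**Towards understanding resets.** In Section 4.2, we show that both rules that reset the logits can keep a constant error for arbitrarily many rounds. So can Sequential LASSO and forward selection, even for least absolute deviations. Both rules that keep the logits converge. For least squares, all four rules have approximation ratios of the order known for OMP, but kept logits can waste rounds on redundant features. In each separation, the outcome depends on the logit reset alone, which agrees with the asymmetry reported by Yasuda et al.

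**Connections to column generation.** Refitting on $S$ is a restricted master problem, and cumulative OMP prices columns at the average of all past dual solutions. Pricing at averaged duals is a standard stabilization technique (Wentges, 1997; Neame, 2000). Pessoa et al. (2018) prove convergence properties for it, and Berden et al. (2026) give a recent variant. We know of no earlier dimension-free rate for such a scheme.

### 1.1 Related work

Axiotis and Yasuda (2023) extended the equivalence between OMP and Sequential LASSO (Luo and Chen, 2014) to differentiable strictly convex losses. Yasuda et al. (2024) extended it to nonconvex regularizers induced by other masks. Both analyze exact minimizers, and their approximation guarantees need restricted smoothness, as do those for OMP (Das and Kempe, 2011; Elenberg et al., 2018). It is well known that Hadamard parameterizations accumulate gradients (Amid and Warmuth, 2020; Pesme and Flammarion, 2023). Varre et al. (2026) study how a softmax polarizes over long times, whereas our mask stays nearly uniform.

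Greedy methods are known to fail without smoothness (Donahue et al., 1997; Warmuth et al., 2007). The usual remedy changes the training problem. Shalev-Shwartz et al. (2010) smooth the loss at a scale tuned to the target accuracy and obtain error $O(\|\beta\|_1/\sqrt k)$. Ataei (2026) samples columns after solving an entropy-smoothed dual. We do not improve the $1/\sqrt k$ rate. We determine what is possible when the given loss is trained unchanged and only the selection rule is free.

Assos et al. (2023) bound the length of double oracle algorithms by finding threshold patterns in long runs. Our proof of Theorem 1.2 is in that spirit. Its constant comes from the theory of triangular truncation (Kwapień and Pełczyński, 1970), and our lower bound uses the factorization of the triangular matrix studied by Fichtenberger et al. (2023). Sampling constraints by multiplicative weights goes back to Clarkson (1995), and our sampling weights resemble those of NormalHedge (Chaudhuri et al., 2009).

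## 2 Preliminaries

**Notation.** Unmarked norms are Euclidean, $\circ$ is the Hadamard product, $H_k=\sum_{j\le k}1/j$, and $2\le k\le d$. We assume $\ell(0)\le1$. This is a normalization, since replacing $\ell(z)$ by $\ell(az)/a$ divides both losses and coefficients by $a$.

After dividing $X$ by $\sqrt n$, our setting covers average absolute, hinge, quantile and logistic losses on features of mean square at most 1. It covers least squares $\frac12\|z-y\|^2$ with $\|y\|\le1$ once the square is continued linearly beyond $\|z-y\|=1$. This changes neither $F$ nor the residuals defined next.

**Residuals.** A *residual* of $S$ is a vector $u$ that is orthogonal to the features in $S$ and satisfies
$$\ell(z)\ge F(S)-\langle u,z\rangle\qquad\text{for all }z\in\mathbb R^n. \tag{1}$$
Residuals exist: take a negative subgradient at 0 of $z\mapsto\inf_\theta\ell(z+X_S\theta)$. They have norm at most 1. By (1), every residual is a negative subgradient of $\ell$ at every optimal fit on $S$. For least squares, it is the usual residual.

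> **Algorithm 2** Greedy selection with a score from Table 1.
>
> 1. Initialize $S_0\gets\varnothing$ and $C^0\gets0$.
> 2. For $t=1,\dots,k$:
>    - Take any residual $u_t$ of $S_{t-1}$. Set $c^t\gets X^\top u_t$ and $C^t\gets C^{t-1}+c^t$.
>    - Take any $i_t\notin S_{t-1}$ maximizing $\sigma_i^t$. Set $S_t\gets S_{t-1}\cup\{i_t\}$.
> 3. Return $S_k$.

A *gradient-based rule* replaces the choice of $i_t$ in Algorithm 2 by any function, possibly random, of $\ell$, the columns already selected, and $c^1,\dots,c^t$.

If $\ell$ is not differentiable, gradient flow means any absolutely continuous trajectory driven by a measurable choice of subgradients of $\ell$.

## 3 Guarantees for one-pass Sequential Attention

### 3.1 One-pass Sequential Attention and greedy selection

We first define an approximate version of Algorithm 2.

**Definition 3.1** ($\delta$-run). Let $0\le\delta\le1$. In round $t$, a *$\delta$-run* produces a vector $u_t$ with $\|u_t\|\le1$ and numbers $\hat\sigma_i^t$ for $i\notin S_{t-1}$, and then selects $i_t\notin S_{t-1}$. With $c^t,C^t,\sigma^t$ computed from the $u_t$ as in Algorithm 2, we require:

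- **(R1)** $\|(C^s-C^t)_{S_t}\|\le\delta$ for all $t\le s\le k$.
- **(R2)** $\sum_{s\le t}\big(F(S_{s-1})-f(\beta)\big)\le\langle C^t,\beta\rangle+\delta t/k$ for all $t$ and $\beta$.
- **(R3)** $|\hat\sigma_i^t-\sigma_i^t|\le\delta^2/2$ for all $t$ and $i\notin S_{t-1}$.

The run is *greedy* if $i_t$ maximizes $\hat\sigma^t$. It is *$\kappa$-sampled* if, given the past, $i_t=i$ with probability proportional to $\exp(\kappa\hat\sigma_i^t)$.

By (1), Algorithm 2 is a greedy 0-run.

**Theorem 3.2.** *There is an absolute constant $K$ such that the following holds for each reset policy. Let $0<\delta\le1$, $h\ge Kk/\delta^2$ and $d\ge Khk^2/\delta$.*

*(a) However the features $i_t$ are chosen, Algorithm 1 is a $\delta$-run for the corresponding score. Here $\hat\sigma^t$ is $2d^2/h^2$ times the logits at the end of phase $t$, up to a common shift.*

*(b) Fix $X,\ell,k$ with every infimum $F(S)$ attained, and append zero columns to meet the bound on $d$. For all sufficiently small $\delta$, Algorithm 1 selects a sequence that Algorithm 2 can select on the padded matrix.*

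The softmax slows the masked weights by a factor of about $d$. They therefore record the gradients while barely affecting the predictions. The proof is in Appendix A.1. Zero columns can be appended to any instance, and the unselected ones all share one logit.

### 3.2 Cumulative OMP and Hilbert's inequality

**Theorem 3.3.** *Every greedy $\delta$-run with score $(C_i^t)^2$ satisfies, for all $\beta$,*
$$F(S_k)\le f(\beta)+\frac{\pi+4\delta}{H_k}\|\beta\|_1+\frac\delta k .$$

Without smoothness, a large gradient does not imply a large decrease in loss, so the usual analysis is unavailable. Instead, we observe that the leading feature is correlated with windows of past residuals and nearly orthogonal to all future ones. The next lemma limits how often this can happen.

**Lemma 3.4.** *Let $y_1,\dots,y_k,u_1,\dots,u_k$ lie in the unit ball of a Euclidean space. Put $u_s=0$ for $s\notin[k]$ and $U_t=\sum_{s\le t}u_s$. Let $V_t$ be real numbers with $V_t=0$ for $t\le0$. Suppose that for all $t\in[k]$ and $m\ge1$,*
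$$\langle y_t,U_t-U_{t-m}\rangle\ge V_t-V_{t-m}-\delta,\qquad \langle y_t,U_{t+m}-U_t\rangle\le\delta .$$
*Then $\min_{t\in[k]}V_t/t\le(\pi+4\delta)/H_k$.*

*Proof.* Consider
$$B=\sum_{t,s\in[k]}\frac{\langle y_t,u_s\rangle}{t-s+1/2}.$$
For integers $r$, we have $\frac1{r+1/2}=\frac1{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(r+1/2)\phi}\,\mathrm d\phi$. Cauchy–Schwarz and Parseval then give Hilbert's inequality:
$$B\le\frac12\int_0^{2\pi}\Big\|\sum_ty_te^{\mathrm it\phi}\Big\|\,\Big\|\sum_su_se^{\mathrm is\phi}\Big\|\,\mathrm d\phi\le\pi k .$$

For a lower bound, let $b_m=\frac1{m-1/2}-\frac1{m+1/2}>0$. Then $\sum_{m\ge j}b_m=\frac1{j-1/2}$ for $j\ge1$, so
$$\sum_s\frac{u_s}{t-s+1/2}=\sum_{m\ge1}b_m\big[(U_t-U_{t-m})-(U_{t+m}-U_t)\big].$$
The hypotheses give
$$B\ge\sum_{m\ge1}b_m\sum_{t=1}^k(V_t-V_{t-m}-2\delta)=\sum_{t=1}^k\frac{V_t}{k-t+1/2}-4\delta k .$$
The lemma follows because
$$\sum_{t=1}^k\frac t{k-t+1/2}=\Big(k+\frac12\Big)\sum_{j=0}^{k-1}\frac1{j+1/2}-k\ge k(1+H_k)-k=kH_k .\qquad\square$$

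*Proof of Theorem 3.3.* Let $V_t=\|C^t\|_\infty$. By (R3), $|C_{i_t}^t|\ge|C_j^t|-\delta$ for every $j\notin S_{t-1}$. So some $j\in S_t$ has $|C_j^t|\ge V_t-\delta$. Choose $y_t=\pm x_j$ with $\langle y_t,U_t\rangle\ge V_t-\delta$.

The first hypothesis of Lemma 3.4 holds because $\langle y_t,U_{t-m}\rangle\le V_{t-m}$. The second holds by (R1). Finally, $F$ is nonincreasing, so (R2) gives
$$F(S_k)-f(\beta)\le\frac{\|C^t\|_\infty}{t}\|\beta\|_1+\frac\delta k\qquad\text{for every }t\in[k]. \tag{2}$$
Apply (2) at the index $t$ supplied by Lemma 3.4. $\square$

The same argument applies when only the logits are kept.

**Corollary 3.5.** *Algorithm 2 with score $\sum_{s\le t}(c_i^s)^2$ satisfies $F(S_k)\le f(\beta)+\sqrt{\pi/H_k}\,\|\beta\|_1$.*

*Proof.* Let $V_t=\max_{i\in[d]}\sigma_i^t$, which is attained at some $j\in S_t$. Apply Lemma 3.4 with $\delta=0$ to the matrices $y_t=x_jx_j^\top$ and $u_su_s^\top$, under the Frobenius inner product. Since $\|C^t\|_\infty^2\le tV_t$, the claim follows from (2). $\square$

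### 3.3 Sampling from the softmax

**Theorem 3.6.** *Let $D=7kH_k^2$ and $\kappa=1/(144D)$. With probability at least $1-1/k$, a $\kappa$-sampled $\delta$-run with score $(C_i^t)^2$ satisfies, for all $\beta$,*
$$F(S_k)\le f(\beta)+128H_k\sqrt{\frac{\ln d}k}\,\|\beta\|_1+\frac\delta k .$$

We use two lemmas, proved in Appendices A.2 and A.3. The first shows that a vector orthogonal to the sampled features is also nearly orthogonal to those that were likely to be sampled.

**Lemma 3.7.** *Let $q_s$ be the distribution of $i_s$ given the past. With probability at least $1-1/k$, for all $t\le k$ and all $\|u\|\le1$,*
$$\sum_{s\le t}\sum_iq_s(i)\langle x_i,u\rangle^2\le2\sum_{s\le t}\langle x_{i_s},u\rangle^2+6\ln k .$$

The second shows that a slowly changing distribution is well covered by its own history.

**Lemma 3.8.** *Let $p_1,\dots,p_m>0$ and $N_t=p_1+\dots+p_t$. Then*
$$\sum_{t=1}^m\frac{p_t^2}{N_t}\le H_m\Big(p_1+\sum_{t=1}^{m-1}(p_{t+1}-p_t)_+\Big).$$

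We combine them by a Cauchy–Schwarz step borrowed from the coverability analysis of Xie et al. (2023).

*Proof of Theorem 3.6.* Let $\tilde c^t$ be $c^t$ with its entries on $S_{t-1}$ set to zero, and let $\tilde C^t=\sum_{s\le t}\tilde c^s$. By (R1), $\|\tilde C^k-C^k\|_\infty\le1$. Put $R=48\sqrt{D\ln d}$, so that $R+1\le128H_k\sqrt{k\ln d}$. By (2), it suffices to show that $\|\tilde C^k\|_\infty\le R$ on the event of Lemma 3.7. This is trivial if $R\ge k$, so assume $R<k$. Then $d\ge3$ and $\eta:=3\kappa R\le1$.

For $i\in[d]$, define
$$\Psi_t=\ln\sum_{j\in[d]}e^{\kappa(\tilde C_j^t)^2},\qquad p_t(i)=e^{\kappa(\tilde C_i^t)^2-\Psi_t},\qquad N_t(i)=\sum_{s=1}^tp_s(i),$$
and let $a_t=\sum_ip_t(i)|\tilde c_i^{t+1}|$.

*Coverage.* If $i\notin S_{s-1}$, then $\tilde C_i^s=C_i^s$, and (R3) gives $p_s(i)\le e^\kappa q_s(i)$. The vector $\tilde c^{t+1}$ vanishes on $S_t$, and $\|c^{t+1}_{S_t}\|\le1$ by (R1). Applying Lemma 3.7 to $u_{t+1}$ and using $H_k\ge\ln k+\frac12$,
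$$\sum_iN_t(i)(\tilde c_i^{t+1})^2\le e^\kappa(2+6\ln k)\le7H_k .$$
By Cauchy–Schwarz,
$$a_t^2\le7H_k\sum_i\frac{p_t(i)^2}{N_t(i)}\qquad(1\le t<k). \tag{3}$$

*Stability.* Suppose that $\|\tilde C^T\|_\infty>R$ for some $T\le k$, and take the first such $T$. For $0\le t<T$, the exponent increment $g_i=\kappa[(\tilde C_i^{t+1})^2-(\tilde C_i^t)^2]$ satisfies
$$|g_i|\le\kappa(2R+1)|\tilde c_i^{t+1}|\le\eta|\tilde c_i^{t+1}|\le1 .$$
Hence $\|p_t\circ e^g-p_t\|_1\le2\eta a_t$. Since $p_{t+1}$ is the normalization of $p_t\circ e^g$,
$$\Psi_{t+1}-\Psi_t\le2\eta a_t,\qquad\sum_i\big(p_{t+1}(i)-p_t(i)\big)_+=\tfrac12\|p_{t+1}-p_t\|_1\le2\eta a_t. \tag{4}$$

*Combining the bounds.* Let $A=\sum_{t=1}^{T-1}a_t$. Sum (3), apply Lemma 3.8 to each coordinate, and use (4). This gives
$$A^2\le k\sum_{t=1}^{T-1}a_t^2\le D(1+2\eta A),$$
so $A\le\sqrt D+2\eta D$. Since $\Psi_0=\ln d$ and $a_0\le1$,
$$\kappa R^2<\Psi_T\le\ln d+2\eta(1+A)\le\ln d+12\kappa R\sqrt D+36\kappa^2R^2D .$$
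Each of the last two terms is at most $\kappa R^2/4$. Thus $\kappa R^2<2\ln d$, which contradicts $\kappa R^2=16\ln d$. $\square$

## 4 Lower bounds and the role of resets

Our hard instances use losses of the form
$$\ell(z)=\max_{s\in[m+1]}\big(\gamma_s-\langle v_s,z\rangle\big), \tag{5}$$
where $1\ge\gamma_1>\dots>\gamma_m>\gamma_{m+1}=0$, $\|v_s\|\le1$ and $v_{m+1}=0$.

**Lemma 4.1.** *Let $0\le r\le m$. Suppose that the features in $S$ are orthogonal to $v_s$ for all $s>r$, and that their sum has positive inner product with $v_s$ for all $s\le r$. Then $F(S)=\gamma_{r+1}$, and $v_{r+1}$ is the only residual of $S$.*

*Proof.* Near a large multiple of the sum, only the term $s=r+1$ attains the maximum in (5). There $\ell$ has gradient $-v_{r+1}$, which is orthogonal to the features in $S$. So this point is an optimal fit, and $\ell$ has a unique subgradient at it. $\square$

In particular, these lower bounds do not rely on a poor choice of subgradient.

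### 4.1 Gradient-based rules

The following result completes the proofs of Theorems 1.2 and 1.3.

**Theorem 4.2.** *(a) For every deterministic gradient-based rule, there is an instance with $d=k+1$ and a standard basis vector $\beta$ such that $f(\beta)=0$ and $F(S_k)>\pi/(H_k+4)$.*

*(b) Let $25k^2\le d\le2^k$. For every randomized gradient-based rule, there is an instance and a vector $\beta\ne0$ such that $f(\beta)=0$ and*
$$\mathbb E\,F(S_k)=\Omega\Big(\frac{\sqrt{(\log d)/k}}{\log\log d}\Big)\|\beta\|_1 .$$

*Proof.* Let $\omega_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-x)^{-1/2}$. They satisfy $\sum_{j=0}^r\omega_j\omega_{r-j}=1$, and $\omega_j^2\le1/(\pi j)$ for $j\ge1$. Put $\gamma=\pi/(\pi+H_{m-1})$, and for $s,t\in[m]$ define
$$y_t=\sqrt\gamma\sum_{r=1}^t\omega_{t-r}e_r,\qquad v_s=\sqrt\gamma\sum_{r=s}^m\omega_{r-s}e_r .$$
These vectors lie in the unit ball. The inner product $\langle y_t,v_s\rangle$ is $\gamma$ for $s\le t$ and 0 otherwise. Use the loss (5) with $\gamma\ge\gamma_1>\dots>\gamma_m>\pi/(H_{m-1}+4)$, so that $\ell(y_m)=0$. By Lemma 4.1, if $r$ is the largest index with $y_r$ selected, then the loss is $\gamma_{r+1}$ and the residual is $v_{r+1}$. Here $r=0$ if nothing is selected.

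(a) Take $m=k+1$, and let the columns be $y_1,\dots,y_m$ in an order to be determined. If $y_1,\dots,y_{t-1}$ were selected in that order, then every unselected column has had correlation $\gamma$ in every round. So the rule's next choice does not depend on the order of these columns, and we place $y_t$ at the position it chooses. Then $F(S_k)=\gamma_{k+1}$.

(b) Take $m=\lfloor\frac12\log_2d\rfloor$ and $b=\lceil4k/m\rceil\le5k/m$. Form $b$ orthogonal blocks, each a copy of the construction above. Let the loss be $b^{-1/2}$ times the sum of the block losses. It is 1-Lipschitz, and the normalization of Section 2 does not affect the claim. Each block has $2^{m-t}$ copies of $y_t$ for each $t$, in uniformly random order. This uses at most $5k\sqrt d\le d$ columns, and the remaining columns are zero. One copy of $y_m$ from each block gives $f(\beta)=0$ with $\|\beta\|_1=b$.

Let the *state* of a block be its largest selected index $r$, and call its copies of $y_t$ with $t>r$ *live*. The live columns of a block have had identical correlations in every round, so their order is uniform given the history. Selecting one raises the state by $j\in[m-r]$ with probability proportional to $2^{-j}$, which is at most 2 in expectation. Other selections change no state.

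The expected sum of the states after $k$ rounds is thus at most $2k$. In expectation, at most $2k/m\le b/2$ blocks reach state $m$. Therefore
$$\mathbb E\,F(S_k)\ge\frac{\gamma_m\sqrt b}{2}=\frac{\gamma_m}{2\sqrt b}\|\beta\|_1=\Omega\Big(\frac{\sqrt{m/k}}{\log m}\Big)\|\beta\|_1 .$$
Some fixed order of the columns attains at least this expectation. $\square$

### 4.2 The role of resets

If the logits are reset, there is no dimension-free rate at all. We prove the next proposition in Appendix B.

**Proposition 4.3.** *For every $k$, and for each algorithm below, there is an instance and a vector $\beta$ with $\|\beta\|_1\le1$ such that $F(S_k)>f(\beta)+1/7$:*

*(a) Algorithm 2 with either score in the first row of Table 1;*

*(b) OMP, Sequential LASSO and forward selection, with the least absolute deviations loss.*

For smooth losses, every reset policy has a guarantee. This includes resetting only the logits, which is the policy suggested by the observations of Yasuda et al.

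**Proposition 4.4.** *Suppose that $\nabla\ell$ is 1-Lipschitz, and let $G=F(\varnothing)-F(S_k)$. With any score in Table 1, Algorithm 2 satisfies $F(S_k)\le f(\beta)+\sqrt{8G/k}\,\|\beta\|_1$ for all $\beta$.*

*For least squares, this implies $G\ge\mu G^*/18$. Here $G^*$ is the gain of a best set of $k$ features, and $\mu$ is the least eigenvalue of that set's Gram matrix.*

*Proof.* Let $a_t=|c^t_{i_t}|$ and $V=\max_t\|C^t\|_\infty$. By smoothness, round $t$ lowers $F$ by at least $a_t^2/2$, so $\sum_ta_t^2\le2G$. Recall that $c^t$ vanishes on $S_{t-1}$.

- For the scores $(c_i^t)^2$ and $(C_i^t)^2$, the norm $\|C^t\|_\infty$ grows by at most $a_t$ in round $t$. So $V\le\sum_ta_t$.
- For the score $\sum_{s\le t}(c_i^s)^2$, its maximum over $[d]$ grows by at most $a_t^2$. So $V^2\le k\sum_ta_t^2$.
- For the remaining score, every $(C_i^t)^2$ grows by at most $\max(0,\sigma_{i_t}^t)\le2Va_t$. So $V\le2\sum_ta_t$.

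In each case $V\le\sqrt{8kG}$, and (2) gives the first claim.

For least squares with $\mu>0$, the optimal $k$-sparse $\beta$ has $G^*=\frac12\|X\beta\|^2$, so $\|\beta\|_1^2\le2kG^*/\mu$. Hence $(G^*-G)^2\le16GG^*/\mu$. This gives $G^*\le(2+16/\mu)G\le18G/\mu$. $\square$

**Remark 4.5** (When resets help). Kept logits can favor features that have become redundant. Take $d=k+1$, $x_2=e_2$, and $x_j=(e_0+e_j)/\sqrt2$ for $j\ne2$. Use least squares with $y=(x_1+\xi x_2)/2$ and $0<\xi<1/(2k)$. All four rules first select $x_1$, leaving the residual $\xi e_2/2$. The two rules that reset the logits then select $x_2$ and reach zero loss. The other two still credit each $x_j$, $j\ge3$, with its first-round correlation of $1/4$. They spend all remaining rounds on these features, which have zero marginal gain.

## 5 Conclusion

The state kept by one-pass Sequential Attention changes which greedy algorithm it implements. Without resets, it is an optimal deterministic gradient-based rule for convex Lipschitz losses. Sampling from its softmax makes it a nearly optimal randomized one.

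Three questions remain. Can the factor $\log k$ in Theorem 1.3 be removed? Is there a schedule of resets that keeps this rate and also matches the geometric convergence of OMP on well-conditioned least squares? Finally, our equivalence concerns linear models, zero initialization and a nearly uniform mask. What replaces Table 1 when the mask polarizes or the model has hidden layers?

## A Missing proofs from Section 3

### A.1 Proof of Theorem 3.2

All constants in $O(\cdot)$ are absolute and independent of $K$. Put $\epsilon=hk/d$ and $\zeta=\epsilon^2+k/d$. The hypotheses give
$$k\epsilon\le\delta/K,\qquad k^2\zeta\le2\delta^2/K^2 .$$

Let $z=X(\alpha\circ\theta)$, and let $v\in-\partial\ell(z)$ drive the flow. Write $g_i=\langle x_i,v\rangle\in[-1,1]$ and $\bar g=\sum_{j\notin S}\alpha_j\theta_jg_j$. The flow is
$$\dot\theta_i=g_i\quad(i\in S),\qquad\qquad\dot\theta_i=\alpha_ig_i,\quad\dot w_i=\theta_i\dot\theta_i-\alpha_i\bar g\quad(i\notin S).$$
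Define $u_t$ to be the average of $v$ over phase $t$.

*The mask stays nearly uniform.* While all unselected logits lie in $[-1,1]$, we have $\alpha_i=O(1/d)$ for $i\notin S$. The total time is $hk$, so $\theta_i=O(\epsilon)$, $\bar g=O(\epsilon)$ and $w_i=O(\epsilon^2)$ for these $i$. Resets preserve these bounds. For large $K$, the logits therefore never reach $\pm1$, and $\alpha_i=(1+O(\zeta))/d$ throughout.

*Condition (R3).* In phase $t$, an unselected weight $\theta_i$ changes by $\frac hd(c_i^t+O(\zeta))$. At the end of the phase,
$$\frac{\theta_i^2}2=\frac{h^2}{2d^2}\cdot\begin{cases}(C_i^t)^2+O(k^2\zeta)&\text{if the weights are kept,}\\(c_i^t)^2+O(\zeta)&\text{if the weights are reset.}\end{cases}$$
The change of $w_i$ during a phase equals the change of $\theta_i^2/2$, minus the common term $\frac1d\int\bar g$, plus $O(\zeta\epsilon h/d)$. Sum these changes over the phases since the logits were last reset. The first terms telescope if the weights are kept, and the last terms total $O(\zeta\epsilon^2)$. In all four cases,
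$$\frac{2d^2}{h^2}w_i=\sigma_i^t+(\text{a shift independent of }i)+O(k^2\zeta).$$
This is (R3) for large $K$.

*Conditions (R1) and (R2).* We have $\|z-X_S\theta_S\|=O(\epsilon)$. Hence $\ell(z)\ge F(S)-O(\epsilon)$ and $\langle v,z\rangle=\langle\dot\theta_S,\theta_S\rangle+O(\epsilon)$. Convexity gives, for every $z'$,
$$F(S)+\langle\dot\theta_S,\theta_S\rangle\le\ell(z')+\langle v,z'\rangle+O(\epsilon). \tag{6}$$
Adding a feature to $S$ raises $\|\theta_S\|^2$ by $O(\epsilon^2)$. Integrate (6) over the first $t$ phases with $z'=X\beta$, and divide by $h\ge1$:
$$\sum_{s\le t}\big(F(S_{s-1})-f(\beta)\big)+\frac{\|\theta_{S_t}(th)\|^2}{2h}\le\langle C^t,\beta\rangle+O(t\epsilon).$$
This proves (R2). Taking $\beta=0$ and using $F\ge0$ and $f(0)\le1$ gives $\|\theta_{S_t}(th)\|\le2\sqrt{hk}$. So for $s\ge t$,
$$\|(C^s-C^t)_{S_t}\|=\frac1h\|\theta_{S_t}(sh)-\theta_{S_t}(th)\|\le4\sqrt{k/h}\le\delta .$$
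This proves (R1) and part (a).

*Part (b).* Suppose that the claim fails along a sequence $\delta\to0$. Then $h\to\infty$ and $\epsilon\to0$. Pass to a subsequence on which each $u_t$ converges and the selections are constant, up to relabeling the zero columns.

Let $\beta_S$ attain $F(S)$. Taking $z'=X_S\beta_S$ in (6) gives $\langle\dot\theta_S,\theta_S-\beta_S\rangle\le O(\epsilon)$. So $\|\theta_S\|$ grows by at most $2\|\beta_S\|+O(\sqrt{\epsilon h})$ in a phase, and $\|\theta_S\|^2=o(h)$ throughout.

Now integrate (6) over phase $t$ alone and divide by $h$. The limit of $u_t$ satisfies (1) for $S_{t-1}$. By (R1), it is orthogonal to the features in $S_{t-1}$, so it is a residual. By (R3), $i_t$ maximizes the limiting score. Thus Algorithm 2 can make these selections, a contradiction. $\square$

### A.2 Proof of Lemma 3.7

We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $M$ and a bounded random symmetric matrix $Z$,
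$$\mathbb E\operatorname{tr}e^{M+Z}\le\operatorname{tr}\exp\big(M+\log\mathbb Ee^Z\big).$$
We remove the dependence on the dimension as in Minsker (2017).

Let $Y_s=x_{i_s}x_{i_s}^\top$, let $\Sigma_s$ be its expectation given the past, and put $M_t=\sum_{s\le t}(\frac12\Sigma_s-Y_s)$. Since $0\preceq Y_s\preceq I$, we have $e^{-Y_s}\preceq I-\frac12Y_s$. Given the past, this implies $\log\mathbb Ee^{-Y_s}\preceq-\frac12\Sigma_s$. By induction, $\mathbb E\operatorname{tr}e^{M_t}\le n$. Also $\mathbb E\operatorname{tr}M_t\ge-t/2$, so
$$\mathbb E\operatorname{tr}\big(e^{M_t}-I-M_t\big)\le t/2 .$$
The function $e^a-1-a$ is nonnegative, and it is at least $e^a/2$ for $a\ge2$. Since $3\ln k\ge2$, Markov's inequality gives $\Pr[\lambda_{\max}(M_t)>3\ln k]\le t/k^3$. A union bound over $t\le k$ finishes the proof. $\square$

### A.3 Proof of Lemma 3.8

For $0<a<p_t$, let $r_t(a)$ be the number of consecutive indices ending at $t$ on which the sequence exceeds $a$. Then
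$$N_t=\int_0^\infty|\{s\le t:p_s>a\}|\,\mathrm da\ge\int_0^{p_t}r_t(a)\,\mathrm da .$$
By Cauchy–Schwarz, $p_t^2/N_t\le\int_0^{p_t}\mathrm da/r_t(a)$.

For fixed $a$, each maximal interval of $\{t:p_t>a\}$ contributes at most $H_m$ to $\sum_t1/r_t(a)$. With $p_0=0$, the number of these intervals is $|\{t:p_{t-1}\le a<p_t\}|$. Its integral over $a$ is $\sum_{t=1}^m(p_t-p_{t-1})_+$. $\square$

## B Missing proofs from Section 4

### B.1 Proof of Proposition 4.3(a)

Let $j(t)=\lfloor\log_2t\rfloor$, and let the vectors $e_*$, $e_j$ and $e'_t$ be orthonormal. The features are $x_*=e_*$ and $x_t=(e'_t+e_{j(t)})/\sqrt2$ for $t\in[k]$. Use the loss (5) with $m=k+1$, $\frac16\ge\gamma_1>\dots>\gamma_m>\frac17$, and
$$v_s=\tfrac1{\sqrt2}\big(e'_s+\tfrac12e_{j(s)+1}\big)+\tfrac16e_* .$$
Then $\|v_s\|<1$, $\ell(x_*)=0$, and
$$\langle x_t,v_s\rangle=\tfrac12\mathbf 1[s=t]+\tfrac14\mathbf 1[j(t)=j(s)+1].$$

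Suppose that $x_1,\dots,x_{t-1}$ were selected in order. By Lemma 4.1, $u_s=v_s$ for $s\le t$. The feature $x_t$ has correlation $\frac12$, and all others have correlation at most $\frac14$. So OMP selects $x_t$.

The other score is $c_i^t(C_i^{t-1}+C_i^t)$. Write $j=j(t)$.

- The feature $x_t$ has score $2^j/8+1/4$ if $j\ge1$, and $1/4$ if $j=0$. Both exceed $2^j/8$.
- A feature $x_r$ with $j(r)=j+1$ has $c_r^t=1/4$ and $C_r^t\le2^j/4$. Its score is at most $2^j/8$.
- The feature $x_*$ has score $(2t-1)/36<2^j/9$.
- Every other feature has score 0.

So this rule also selects $x_t$. For both rules, $F(S_k)=\gamma_{k+1}>1/7$. There are no ties, so by Theorem 3.2(b), Algorithm 1 with logit resets makes the same selections for small $\delta$. $\square$

### B.2 Proof of Proposition 4.3(b)

Take $n=2^{k+1}$ equally likely examples, with inner product $\mathbb E[zz']$ and loss $\ell(z)=\mathbb E|z-y|$. Index half of the examples by $\{\pm1\}^k$. Let $\rho_j$ be the $j$th sign on this half and 0 elsewhere. Split the other half into equal parts $A$ and $A'$. Define
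$$x_j=\sqrt2\,\rho_j\quad(j\in[k]),\qquad x_\pm=\tfrac65\mathbf 1_A\pm\tfrac85\mathbf 1_{A'},\qquad y=\mathbf 1_A+\sum_{j=1}^k10^{-j}\rho_j .$$
All features have norm 1. Putting the coefficient $5/12$ on both $x_+$ and $x_-$ gives $\|\beta\|_1=5/6$ and $f(\beta)=1/20$, while $F([k])=1/4$. It thus suffices to show that no algorithm selects $x_\pm$ while $S\subsetneq[k]$.

Let $t$ be the least index in $[k]\setminus S$. The error of the fit $\sum_{j\in S}10^{-j}\rho_j$ is nonzero on the first half and has sign $\rho_t$ there. So this fit is optimal, and adding a small multiple of $x_t$ lowers the loss at rate $1/\sqrt2$. In contrast, $\mathbb E|x_\pm|=0.7<1/\sqrt2$.

- *OMP.* Every residual has correlation $1/\sqrt2$ with $x_t$, and at most $0.7$ in absolute value with $x_\pm$.
- *Sequential LASSO.* This algorithm minimizes $f(\beta)+\lambda\sum_{i\notin S}|\beta_i|$ just below the critical $\lambda$ at which an unselected coefficient becomes nonzero, and selects such a coefficient. The critical value is at least $1/\sqrt2$, and no minimizer uses $x_\pm$ when $\lambda>0.7$.
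- *Forward selection.* The feature $x_t$ has positive marginal gain. Each of $x_\pm$ has gain 0, since $|1-\frac65a|+\frac85|a|\ge1$ for all $a$. $\square$
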